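# Calendar Arbitrage in Several Currencies Is Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deciding whether finitely many prices of European calls, at several maturities, on the exchange rates between a fixed number of currencies are free of arbitrage, or equivalently are reproduced by a martingale. For two currencies there are classical explicit tests. We prove that the problem is PSPACE-complete for three currencies and EXPTIME-complete for six or more. The second result is an unconditional lower bound: no exact calibration method for six currencies runs in polynomial time. We also show that no test inspecting boundedly many maturities at a time detects all arbitrage between three currencies.

## 0 Introduction

A calibration method for the foreign exchange (FX) market receives finitely many call prices, on several exchange rates and at several maturities. It should return a martingale reproducing them if there is one, and report an arbitrage otherwise.

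With two currencies this task is well understood. Strassen's theorem [St] reduces it to comparing marginals in convex order, and Dupire's formula [Du] gives a model when all prices are known. For finitely many prices, absence of arbitrage comes down to explicit inequalities between spreads [CM, DH]. With three currencies no such test is known. A single maturity can be handled by linear programming, as in [Pi], and multi-period problems are treated numerically [GO, EGLO, CLS].

Kay [Ka] recently proposed a substitute for Dupire's method in this setting, based on minimizing mutual information, and suggested using it to detect arbitrage. His Theorem 2 allows calibration one maturity at a time when the quoted payoffs span a space closed under lower convex envelopes. He observes that this generally fails for three currencies. His Theorem 3 therefore treats all maturities at once, and its proof is governed by the nested envelopes
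$$\operatorname{conv}\big(h_1+\operatorname{conv}(h_2+\cdots+\operatorname{conv}h_N)\big).$$
This leaves a basic question. Could a better criterion avoid the nesting and give a quick exact test, as in dimension one? We show that it could not.

| Currencies | Deciding absence of arbitrage |
|---|---|
| two | polynomial time (classical) |
| three | PSPACE-complete (Theorem 1) |
| six or more | EXPTIME-complete (Theorem 2) |

The closest earlier results known to us take their hardness from other sources. Bertsimas and Popescu [BP] prove NP-hardness of model-free option bounds when the number of assets grows. Altschuler and Boix-Adserà [AB] prove hardness of multimarginal transport when the number of marginals grows. Braverman and Pasricha [BrP] prove PSPACE-hardness of pricing nested compound options. In contrast to these:

- the dimension here is fixed, and in Theorem 1 the martingale lives in the plane;
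- the payoffs are plain calls, and no dynamics are prescribed;
- the difficulty comes from the number of maturities, since the problem is polynomial when that number is bounded.

Our results concern exact calibration. The arbitrages in the hard instances can be extremely small, and Appendix B shows that this is unavoidable. For four and five currencies we prove only PSPACE-hardness and membership in EXPTIME.

Several ideas are borrowed. We use subset-sum games [Tr, FJ], the storage of a tape in the digits of a real number [SS], and Savitch's doubling of a transition relation [Sa]. Small linear systems describing polygons with very many vertices appear in [BN]. Hiding a witness from the statistics that must be published is in the spirit of [BG], and counting sign patterns to obtain a space bound is familiar from [KP].

The paper is organized as follows.

1. Definitions and statements of Theorems 1, 2 and 3.
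2. An explanation of how quotes can force a martingale to compute, leading to the Main Lemma.
3. Proof of the Main Lemma.
4. Three currencies: proofs of Theorems 1 and 3.
5. Six currencies: proof of Theorem 2.
6. Conclusion.

Appendix A proves a lemma on games. Appendix B treats incomplete sets of currency pairs and approximate calibration.

**Remark on notation.** Coordinates carry upper indices. We write $\mu\preceq\nu$ for the convex order on finite measures. All input numbers are rational and written in binary. Completeness refers to polynomial-time many-one reductions. Interest rates are zero.

## 1 Calibration to Finitely Many FX Quotes

There are $d$ currencies, labelled $0,\dots,d-1$, and dates $0,\dots,N$. Their spot values form a given vector $z_0\in(0,\infty)^d$ with $z_0^0=1$.

**Definition 1:** A *quote* $q$ consists of a maturity $t_q\ge1$, a linear form $\lambda_q(z)=z^i-K_qz^j$ with $i\neq j$ and $K_q>0$, and a price $c_q$. A *model* is a martingale $Z$ in $[0,\infty)^d$ with $Z_0=z_0$. It is *calibrated* to a list of $m$ quotes if
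$$\mathbb E\,\lambda_q(Z_{t_q})^+=c_q\qquad(q=1,\dots,m).$$

We may assume that every date $t\geq 1$ carries a quote, so $N\le m$. The case $Z=(1,X)$ is the usual one, as in [Ka, §6.3]: $X$ is the vector of exchange rates under the domestic pricing measure. The homogeneous form also allows a currency to become worthless.

We will use change of numéraire. Suppose a linear form $\ell$ is positive at all nonzero values of $Z$. Then $\ell(z_0)Z/\ell(Z)$ is a model with the same prices under the measure with density $\ell(Z_N)/\ell(z_0)$.

**Definition 2:** An *arbitrage* consists of option positions $h\in\mathbb R^m$ and currency holdings $u_t=u_t(z_0,\dots,z_t)\in\mathbb R^d$ such that $u_0\cdot z_0+h\cdot c<0$ and, along every path in $(0,\infty)^d$,
$$u_t\cdot z_t\le u_{t-1}\cdot z_t+\sum_{t_q=t}h_q\lambda_q(z_t)^+\quad(1\le t\le N),\qquad u_N\cdot z_N\ge0 .$$
We write $\mathrm{NA}_d$ for the problem of deciding whether a list of quotes on $d$ currencies admits no arbitrage.

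**Proposition 1:** There is no arbitrage if and only if there is a calibrated model, and then there is one with finitely many paths. The problem $\mathrm{NA}_d$ is in EXPTIME. It is in P when $d$ and $N$ are bounded.

**Proof:** For $\sigma,\tau\in\{\pm1\}^m$ write $\sigma\sim_t\tau$ if they agree on all quotes of maturity at most $t$. Consider the linear system in unknowns $z_\sigma\in[0,\infty)^d$:
$$\sum_\sigma z_\sigma=z_0,\qquad\sum_{\sigma_q=1}\lambda_q(z_\sigma)=c_q,\qquad\tau_q\sum_{\sigma\sim_{t_q}\tau}\lambda_q(z_\sigma)\ge0\quad\text{for all }q,\tau.\tag{1.1}$$
A calibrated model gives a solution: let $z_\sigma$ be the expectation of $Z_N$ on the event that the numbers $\lambda_q(Z_{t_q})$ have signs $\sigma$, counting $0$ as positive. Conversely, given a solution, put $\mathbb P(\sigma)=|z_\sigma|_1/|z_0|_1$ and $Z_N=z_\sigma/\mathbb P(\sigma)$, and reveal $\sigma_q$ at date $t_q$. This defines a calibrated model with finitely many paths. It excludes arbitrage, as one sees by taking expectations along $(1-\varepsilon)Z+\varepsilon z_0$ and letting $\varepsilon\to0$.

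If (1.1) is infeasible, Farkas' lemma gives $u_0$, $h$ and multipliers $\alpha_q(\sigma)\ge0$, depending only on the signs up to date $t_q$, with the following properties. We have $u_0\cdot z_0+h\cdot c<0$, and the vectors
$$u_t=u_0+\sum_{t_q\le t}\big(h_q1_{\sigma_q=1}-\alpha_q(\sigma)\sigma_q\big)\lambda_q$$
satisfy $u_N\ge0$ componentwise for every $\sigma$. Reading $\sigma$ off the path gives an arbitrage.

System (1.1) is a linear program of exponential size. For bounded $d$ and $N$, only polynomially many sign patterns are realized by paths, they can be listed in polynomial time, and the others can be dropped. $\square$

Our main results are the following.

**Theorem 1:** $\mathrm{NA}_3$ is PSPACE-complete.

**Theorem 2:** $\mathrm{NA}_d$ is EXPTIME-complete for every $d\ge6$. In particular, there is $c>0$ such that every deterministic algorithm for $\mathrm{NA}_6$ takes more than $2^{s^c}$ steps on inputs of length $s$ for infinitely many $s$.

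**Theorem 3:** For every $n$ there is a list of quotes on three currencies that admits an arbitrage, although the quotes at any $n$ of its maturities admit none.

Both reductions send positive instances to lists that have a calibrated model $Z=(1,X)$ with finitely many, strictly positive values. So the lower bounds also hold if one insists on positive exchange rates. Theorem 1 also implies that, unless $\mathrm{NP}=\mathrm{PSPACE}$, neither arbitrage nor its absence always has a short, efficiently checkable certificate.

## 2 Networks from Option Quotes

Butterfly spreads of price zero exclude intervals of an exchange rate. By combining direct and cross rates, we can confine $X$ to a union of small patches. The position of $X$ inside its patch then serves as a hidden register. The quotes reveal the probability of each patch and the mean of the register there, and nothing more.

Convex payoffs whose price does not change between two dates force $X$ to move between prescribed patches. When the mass of a patch splits, the martingale property splits the register into a sum. The following definitions isolate this mechanism.

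**Definition 3:** A *cell* is a nonempty subset of $\mathbb R^k$ that is a product of compact rational intervals, possibly points, intersected with at most one hyperplane $\xi^i=\alpha\xi^j$. Here $i\ne j$ and $\alpha>0$ is rational. We call this hyperplane the *peg* of the cell.

A *network* consists of:

- finitely many *nodes* $v$, each with a layer $l(v)\in\{0,1,\dots\}$ and a cell $C_v$;
- finitely many *moves* $e=(v;v',v'')$ with $l(v')=l(v'')=l(v)+1$, where $v'=v''$ is allowed.

The nodes of layer $0$ are *roots*. Each root has a one-point cell $\{\xi_v\}$ and a rational mass $M_v>0$. Every other node is entered by some move. A node from which no move starts is *terminal*.

**Definition 4:** Let $\pi_e$ be a finite measure on $C_{v'}\times C_{v''}$ for each move $e=(v;v',v'')$. For a root $u$ put $\mu_u=M_u\delta_{\xi_u}$. For any other node, let $\mu_u$ be the sum of all marginals of the $\pi_e$ that belong to $u$. Let $\nu_u$ be the sum, over the moves starting at $u$, of the images of $\pi_e$ under $(\xi',\xi'')\mapsto\xi'+\xi''$.

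The family $(\pi_e)$ is a *flow* if $\mu_u\preceq\nu_u$ at every non-terminal node. It is an *exact flow* if it is finitely supported and $\mu_u=\nu_u$ at every non-terminal node. Its *moments* are
$$(M_e,b_e',b_e'')=\int(1,\xi',\xi'')\,d\pi_e .$$

A list of rational triples $(M_e,b'_e,b''_e)$ is *admissible* if:

- $M_e>0$, and $b_e'/M_e$, $b_e''/M_e$, $(b_e'+b_e'')/M_e$ lie in $C_{v'}$, $C_{v''}$, $C_v$ respectively;
- it satisfies the linear equations stating that $\mu_u$ and $\nu_u$ have the same mass and first moment at each non-terminal node.

**Main Lemma:** Fix $k\ge1$. From a network in $\mathbb R^k$ and an admissible list, one can compute in polynomial time a spot vector and quotes on $k+2$ currencies such that:

a) If some exact flow has the listed moments, there is a calibrated model $Z=(1,X)$ with finitely many, strictly positive values.

b) If there is a calibrated model, some flow has the listed moments.

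Applying the lemma takes some care. The moments must be written down before the answer to the encoded problem is known. Both reductions therefore have to make the moments independent of the computation being performed.

## 3 Proof of the Main Lemma

Scale the masses so that those of the roots sum to one. Write $X=(x,y^1,\dots,y^k)$.

**Step 1: sites.** The *sites* are the nodes together with, for each move $e=(v;v',v'')$, two *relays* $a',a''$ and two *sinks* $s',s''$. Let $W$ be twice the maximum of $1$ and of all $\alpha^{\pm1}$ occurring in pegs. Put $\kappa=1/(4W)$ and $\gamma=\kappa/2$.

Choose a point $p_v\in[1,W]^{k+1}$ for each node, whose $y$-part satisfies the peg of $C_v$ if there is one. Choose $r_e\in[0,\frac14]^{k+1}$ for each move. Place the remaining sites by
$$p_{a'}=p_v+r_e=\kappa p_{v'}+(1-\kappa)p_{s'},\qquad p_{a''}=p_v-r_e=\kappa p_{v''}+(1-\kappa)p_{s''}.\tag{3.1}$$
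All coordinates are positive. We call the collinear triples $(v;a',a'')$, $(a';v',s')$ and $(a'';v'',s'')$ *rails*. The first site of a rail lies between the other two. We require:

- (G1) distinct sites differ in every coordinate;
- (G2) the line of a rail contains no fourth site;
- (G3) $p_u^j/p_v^x=p_w^j/p_w^x$ only if $u=v=w$, for each coordinate $y^j$;
- (G4) the equation of a peg holds only at nodes having that peg.

To see that this is possible, regard each position as a linear form in the $p_v$ and $r_e$. The forms are distinct, and in each the coefficients of the $p_v$ sum to one. Hence no two are proportional. The parameters in coordinate $x$ and in a single coordinate $y^j$ are independent, so (G1) and (G3) hold generically. So does (G4), since relays and sinks involve the unconstrained vector $r_e$.

For (G2), the affine span of the first rail consists of the forms $p_v+\lambda r_e$, which include no fourth site. The span of the second consists of the forms $\lambda(p_v+r_e)+(1-\lambda)p_{v'}$. It contains no relay or sink of another move and no node except $v'$. It also excludes $a''$ and $s''$, in which $p_v$ and $r_e$ have coefficients of opposite signs. The third rail is symmetric. Thus (G2) holds generically, already in the $(x,y^1)$-plane.

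We have to avoid the zeros of polynomially many nonzero polynomials of degree at most two. This is done in polynomial time by fixing one parameter after another, keeping all the polynomials nonzero.

**Step 2: patches.** Give each relay a cube containing all cells, and each sink the cell $\{0\}$. Put $\omega_v=\gamma^{-l(v)}$ for a node, and $\omega_u=2\gamma^{-l(v)}$ for the relays and sinks of a move starting at $v$. The *patch* of a site $u$ is
$$\Pi_u=p_u+\eta\,\omega_u\,(\{0\}\times C_u),$$
where $\eta>0$ is small. We choose $\eta$ so that the following hold.

1. The patches lie in the open orthant. For each of the rates $x$, $y^j$ and $y^j/x$, the ranges over different patches are disjoint.
2. If $x$ is in the range of site $v$, $y^j$ in that of $u$, and $y^j/x$ in that of $w$, then $u=v=w$.
3. There is a rational $\rho>0$ with the following property for every peg $\xi^i=\alpha\xi^j$. We have $\rho<\alpha$, and $|y^i/y^j-\alpha|>\rho$ on the patches without this peg. For a node with this peg, $|y^i/y^j-\alpha|<\rho$ whenever $y^i$ and $y^j$ lie in its ranges.
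4. For each rail there is a function $\Psi=\max(0,\max_w\ell_w)$, with one affine function $\ell_w$ for each site $w$ off the rail. On $\Pi_w$ the maximum is attained only by $\ell_w$. On the three patches of the rail it is attained only by $0$.

For item 4, let $\ell_w$ be the tangent at $p_w$ to $\operatorname{dist}(\cdot,\text{line of the rail})^2+\varepsilon|\cdot|^2$. By strict convexity, $\ell_w$ is positive at $p_w$ and exceeds the other tangents there. When $\varepsilon=0$ it equals $-\operatorname{dist}(p_w,\text{line})^2<0$ on the line. So it is negative at the sites of the rail for small $\varepsilon>0$.

By (G1)–(G4), all four items follow from strict inequalities that hold at $\eta=0$ and involve rationals of polynomial length. Hence $\eta$ can be chosen with polynomially many bits.

**Step 3: quotes.** We prescribe, for each date and site $u$, a mass and a first moment of the displacement $X-p_u$. At date $1$, root $v$ has mass $M_v$ and moment $\eta M_v\xi_v$. The moves are then executed in order of layers. A move $e$ starting in layer $l$ takes three steps, one for each rail.

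- Node $v$ gives up mass $\gamma^lM_e$ and moment $\eta(b'_e+b''_e)$. Each relay receives half of this mass, with moments $\eta b_e'$ and $\eta b_e''$ respectively.
- Relay $a'$ is emptied. Node $v'$ receives the fraction $\kappa$ of its mass, which is $\gamma^{l+1}M_e$, and all of its moment. The sink $s'$ receives the remaining mass.
- Relay $a''$ is emptied in the same way.

By admissibility, the barycentre of each occupied site lies in its patch, and every non-terminal node is empty at the end. Let $\bar\mu_t$ be the probability measure with these masses at these barycentres. Its mean does not depend on $t$, and we take it as the spot.

For each rate $x$, $y^j$ and $y^j/x$, quote calls at all endpoints of the ranges and at the midpoints of the gaps between ranges. For each peg, quote calls on $y^i/y^j$ at $\alpha$, $\alpha\pm\rho/2$ and $\alpha\pm\rho$. Do this at every date $t\ge1$, with the prices given by $\bar\mu_t$. Every quoted payoff is affine on every patch.

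**Proof of a).** Describe a point of $\Pi_u$ by the pair $(u,\xi)$ with $\xi\in C_u$. Start the roots with their masses at date $1$. When a move $e$ starting in layer $l$ is executed, each atom $(\xi',\xi'')$ of $\pi_e$ withdraws $\gamma^l$ times its mass from the state $(v,\xi'+\xi'')$. Exactness ensures that this mass is available. Half of it goes to $(a',\xi')$ and half to $(a'',\xi'')$.

From $(a',\xi')$ the process goes to $(v',\xi')$ with probability $\kappa$, and otherwise to the sink. The other relay acts in the same way. By (3.1) and the choice of the $\omega_u$, each step preserves the conditional mean. The masses and barycentres of the patches are those of $\bar\mu_t$, so this martingale is calibrated.

**Proof of b).** Take a calibrated model.

*The model lives on the patches.* The butterflies across the gaps, the put at the lowest strike and the call at the highest strike of $x$, $y^j$ and $y^j/x$ have nonnegative payoffs and price zero. The same holds for the butterflies across $(\alpha-\rho,\alpha)$ and $(\alpha,\alpha+\rho)$. All these payoffs therefore vanish almost surely. In particular $Z_t^0=0$ implies $Z_t=0$, so after a change of numéraire $Z=(1,X)$. By items 1–3, $X_t\in\Pi_{U_t}$ for a random site $U_t$.

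The ranges of $y^j$ are disjoint. So any function that is affine on each patch agrees on their union with a portfolio of quoted calls and currencies. Consequently $X_t$ gives each patch the same mass and barycentre as $\bar\mu_t$.

*The model follows the rails.* Consider the rail active between dates $t$ and $t+1$, and its function $\Psi$. We have $\int\Psi\,d\bar\mu_t=\int\Psi\,d\bar\mu_{t+1}$, hence $\mathbb E\Psi(X_t)=\mathbb E\Psi(X_{t+1})$. If $\ell$ is the affine piece of $\Psi$ at $X_t$, the martingale property gives
$$\mathbb E\big[\Psi(X_{t+1})-\ell(X_{t+1})\big]=0.$$
By item 4, a site off the rail does not change, and a site on the rail stays on it.

On the rail, the martingale $x$ has three possible values. The two outer sites are therefore absorbing during this step. From the middle site, the conditional probabilities of reaching the outer ones are in the ratio prescribed by (3.1). Hence $p_{U_t}$ is a martingale for $t\ge1$, and so is the displacement
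$$X_t-p_{U_t}=\eta\,\omega_{U_t}(0,\xi_t),\qquad\xi_t\in C_{U_t}.$$

*The flow.* Let the move $e=(v;v',v'')$ start in layer $l$ and occupy the dates $t,\dots,t+3$. Put
$$w=\mathbb P\big(U_{t+1}\in\{a',a''\}\mid\mathcal F_t\big),$$
$$G'=\{U_{t+1}=a',\,U_{t+2}=v'\},\qquad G''=\{U_{t+1}=a'',\,U_{t+3}=v''\}.$$
Then $w$ vanishes off $\{U_t=v\}$. Since the relays are emptied, $G'$ and $G''$ both have conditional probability $\gamma w$ given $\mathcal F_t$. Where $w>0$, define
$$\xi'=\frac{\mathbb E[\xi_{t+2}1_{G'}\mid\mathcal F_t]}{\gamma w}\in C_{v'},\qquad\xi''=\frac{\mathbb E[\xi_{t+3}1_{G''}\mid\mathcal F_t]}{\gamma w}\in C_{v''}.$$
Sinks have no displacement. So on $\{U_t=v\}$ the martingale property gives
$$\xi_t=\mathbb E[\xi_{t+1}1_{U_{t+1}=v}\mid\mathcal F_t]+w\,(\xi'+\xi'').\tag{3.2}$$
Let $\pi_e$ be the law of $(\xi',\xi'')$ under the measure $\gamma^{-l}w\,d\mathbb P$. Its moments are the listed ones, because the masses and barycentres of the relays are as prescribed.

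Fix a non-terminal node $u$ and a convex function $g$, and consider
$$J_t=\gamma^{-l(u)}\,\mathbb E[g(\xi_t);U_t=u].$$
Jensen's inequality gives three bounds.

- An arrival at $u$ through a move $e$ increases $J$ by at least the integral of $g$ against the corresponding marginal of $\pi_e$.
- A departure through $e$ decreases $J$ by at most $\int g(\xi'+\xi'')\,d\pi_e$, by (3.2).
- At any other step $J$ does not decrease.

Initially $J_1=M_ug(\xi_u)$ if $u$ is a root, and $J_1=0$ otherwise. At the last date $J=0$. Summing gives $\int g\,d\mu_u\le\int g\,d\nu_u$, so $(\pi_e)$ is a flow. $\square$

## 4 Three Currencies

### 4.1 Proof of Theorem 1: hardness

A *game* is a list of integer weights $a_1,\dots,a_L\ge0$, with each round marked as *chance* or *choice*. In round $i$ a sign $\epsilon_i$ is selected, by chance or by the player, who sees all earlier signs. Put $s_i=\sum_{j\le i}a_j\epsilon_j$. The game is *winnable* if the player can ensure $s_L=0$ whatever the chance signs are.

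Deciding winnability is PSPACE-hard. Indeed, in a subset-sum game two players alternately pick one number from each of a list of pairs, and the existential player wants the total to equal a given target. Deciding whether she can force this is PSPACE-complete [FJ, Lemma 2], following [Tr]. Centre each pair and double all numbers. The new target can be replaced by an initial choice round, because negating all signs preserves winning plays.

The following lemma hides the winning strategy from the moments. It is proved in Appendix A.

**Lemma 1:** From a game one can compute in polynomial time a second game, with weights $a_1,\dots,a_L$, and rationals $\beta_1,\dots,\beta_L$ such that:

1. $\beta_i=0$ in chance rounds, $\beta_L=-a_L$, and $\sum_i(2a_i\beta_i+a_i^2)=0$.
2. If the second game is winnable, so is the first.
3. If the first is winnable, the second has a randomized winning strategy such that, with independent fair chance signs, $\mathbb E\epsilon_i=0$ and $\mathbb E[\epsilon_is_{i-1}]=\beta_i$ for all $i$.

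We build a network with $k=1$ for the second game. It has:

- nodes $v_i$ in layer $2i$, for $0\le i\le L$, where $v_0$ is a root of mass one;
- nodes $u_i^\pm$ in layer $2i-1$, which are distinct in a chance round and equal in a choice round;
- terminal nodes $o_i^\pm$ in layer $2i$, with cells $\{\mp2^{-i}a_i\}$.

The cells of $v_0$ and $v_L$ are $\{0\}$. All other cells are $[-R,R]$ with $R=\sum_i(a_i+|\beta_i|)$. The moves and their moments are
$$(v_{i-1};u_i^+,u_i^-):\ (2^{i-1},0,0),\qquad(u_i^\pm;v_i,o_i^\pm):\ \Big(2^{i-1},\ \pm\frac{\beta_i+a_i}2,\ \mp\frac{a_i}2\Big).$$
This list is admissible by Lemma 1(1). Denote the measures of the three moves by $\pi_i$ and $\pi_i^\pm$.

Suppose the first game is winnable, and use the strategy of Lemma 1(3). Let $\pi_i$ be $2^{i-1}$ times the law of $2^{-i}(s_{i-1},s_{i-1})$. Let $\pi_i^\pm$ be $2^i$ times the distribution of $2^{-i}(s_i,\mp a_i)$ restricted to $\{\epsilon_i=\pm1\}$. This is an exact flow with the listed moments. In a chance round, exactness at $u_i^\pm$ uses the independence of $\epsilon_i$ and $s_{i-1}$.

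Conversely, take any flow with these moments, and put $Q_i=2^i\int\xi^2\,d\mu_{v_i}$. Then
$$\begin{aligned}Q_{i-1}&\le2^{i-1}\int(\xi'+\xi'')^2\,d\pi_i\le2^i\int(\xi'^2+\xi''^2)\,d\pi_i\\&\le2^i\sum_\pm\int(\xi'\mp2^{-i}a_i)^2\,d\pi_i^\pm=Q_i-2a_i\beta_i-a_i^2 .\end{aligned}$$
Since $Q_0=Q_L=0$, Lemma 1(1) forces equality everywhere. Hence $\xi'=\xi''$ under each $\pi_i$. Also $\mu_u=\nu_u$ at every non-terminal node, because measures in convex order with equal second moments coincide.

Let $S_i$ be the finite set of values of $s_i$ from which the player can win. Thus $S_L=\{0\}$, and $S_{i-1}$ is the intersection of $S_i-a_i$ and $S_i+a_i$ in a chance round, and their union in a choice round. Backward induction now shows that $\mu_{v_i}$ is carried by $2^{-i}S_i$. So $0\in S_0$, and both games are winnable.

By the Main Lemma and Proposition 1, $\mathrm{NA}_3$ is PSPACE-hard.

### 4.2 Proof of Theorem 1: polynomial space

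By change of numéraire and scaling, we may take models with values in the triangle $\Sigma=\{z\in[0,\infty)^3:|z|_1=1\}$. Let $H_t(z)\in\mathbb R^m$ list the payoffs of the quotes maturing at $t$, with zeros in the other entries. Define
$$\mathcal P_N=\Sigma\times\{0\},\qquad\mathcal P_{t-1}=\operatorname{conv}\{(z,c+H_t(z)):(z,c)\in\mathcal P_t\}.$$
Then $\mathcal P_t$ consists of the pairs of a state at date $t$ and the prices of the later options in a finite model started there. So the quotes are free of arbitrage if and only if $(z_0,c)\in\mathcal P_0$. The map $H_t$ is affine on each polygon cut out of $\Sigma$ by the *strike lines* $\lambda_q=0$. Hence each $\mathcal P_t$ is a polytope.

**Lemma 2:** Each $\mathcal P_t$ has at most $s(2s^4+1)^{mN}$ vertices, where $s=(4m+4)^{N+2}$.

**Proof:** For $h\in\mathbb R^m$ put $g_t^h(z)=\min\{h\cdot c:(z,c)\in\mathcal P_t\}$. These are the nested envelopes of the introduction:
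$$g^h_{t-1}=\operatorname{conv}(g_t^h+h\cdot H_t).$$
We construct finite sets $F_t(h)\subset\mathcal P_t$ such that $g_t^h$ is the lower convex hull of the points $(z,h\cdot c)$ with $(z,c)\in F_t(h)$. Let $F_N(h)$ consist of the three vertices of $\mathcal P_N$.

Given $F_t(h)$, triangulate its lower hull using points of $F_t(h)$, taking the first valid triangulation in a fixed order. Overlay the resulting triangulation of $\Sigma$ with the strike lines of date $t$. Lift each vertex $z$ of the overlay to $\mathcal P_t$ by affine interpolation in its triangle, and add $(0,H_t(z))$. These points form $F_{t-1}(h)$. They have the required property because $g_t^h+h\cdot H_t$ is affine on each polygon of the overlay.

A planar triangulation has at most three times as many edges as vertices. Therefore
$$|F_{t-1}(h)|\le(3m+1)|F_t(h)|+m^2,$$
and so $|F_t(h)|\le s$.

For a given set $F_t(h)$, the chosen triangulation depends on $h$ only through the signs of at most $s^4$ linear forms. These record whether one lifted point is above the plane through three others. Now $n$ linear forms on $\mathbb R^m$ have at most $(2n+1)^m$ sign patterns. So as $h$ varies, $F_t(h)$ takes at most $(2s^4+1)^{mN}$ values.

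Every vertex of $\mathcal P_t$ is the unique minimizer of some linear function $u\cdot z+h\cdot c$, and this minimum is attained on $F_t(h)$. The bound follows. $\square$

We now compute the vertices of $\mathcal P_{t-1}$ from those of $\mathcal P_t$. Every vertex of the part of $\mathcal P_t$ above one of the strike polygons is of one of three kinds:

- a vertex of $\mathcal P_t$;
- the point where a segment between two vertices crosses a strike line;
- the point above a corner of the polygon in a triangle spanned by three vertices with affinely independent $z$-components.

List all these candidates, add $(0,H_t(z))$ to each, and remove repetitions. Then discard every candidate that is a convex combination of at most $m+3$ affinely independent others. By Carathéodory's theorem, exactly the vertices of $\mathcal P_{t-1}$ remain.

Store each point as an integer vector with a common denominator. In one stage the bit length is multiplied by a constant and increased by a polynomial. By this and Lemma 2, every list has length at most $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input length.

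The index of a candidate, or of a set of $m+3$ candidates, has polynomially many bits. Integer arithmetic, comparisons and determinants lie in uniform NC [BCP], and so are computable in space polylogarithmic in the length of their arguments [Bo]. Thus each stage runs in polynomial workspace.

Compose the $N$ stages by recomputing each bit of a list when it is requested. The total workspace is still polynomial. A last Carathéodory test decides whether $(z_0,c)\in\mathcal P_0$. This completes the proof of Theorem 1. $\square$

### 4.3 Proof of Theorem 3

Take $k=1$ and two roots of mass $\frac12$, at the points $\pm1$. Let $v_1,\dots,v_{n+1}$ have the cell $[-1,1]$. Let $v_{n+2}$ and the terminal nodes $o_1,\dots,o_{n+2}$ have the cell $\{0\}$. Both $v_i$ and $o_i$ lie in layer $i$.

Each root has a move to $(v_1,o_1)$, with moments $(\frac12,\pm\frac12,0)$. For $i\le n+1$ there is a move $(v_i;v_{i+1},o_{i+1})$ with moments $(1,0,0)$. A flow would satisfy
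$$\tfrac12(\delta_{-1}+\delta_1)=\mu_{v_1}\preceq\dots\preceq\mu_{v_{n+2}}=\delta_0,$$
which is impossible. So the quotes of the Main Lemma admit an arbitrage.

Any $n$ dates miss both intermediate dates of at least one move $(v_i;v_{i+1},o_{i+1})$. Run the martingale from the proof of a), with register $\pm1$, until this move begins. By (3.1), $p_{v_i}$ is a convex combination, with positive weights, of the positions of $v_{i+1}$, $o_{i+1}$ and the two sinks. By (G2) these four points affinely span the plane.

Hence, if $\eta$ was chosen small enough, the two points $p_{v_i}\pm\eta\omega_{v_i}(0,1)$ are also convex combinations of these four points, with weights whose average is the original one. Jump directly to the four points with these weights, and continue with register $0$. This martingale is calibrated at all dates except the two intermediate ones. $\square$

## 5 Six Currencies

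By Proposition 1 it suffices to prove hardness for $d=6$, that is, for $k=4$. We write a computation of exponential length as the orbit of a map on the line. We then relax this map to a convex relation that a network can compose with itself.

### 5.1 A machine on the line

Fix an EXPTIME-complete language and a one-tape machine deciding it. Modify the machine so that on acceptance it erases the tape and the head disappears, while on rejection the head stays in place forever.

It is then a cellular automaton with states $0,\dots,Q-1$. The new state of a cell is $F(c_-+Qc+Q^2c_+)$, where $c_-,c,c_+$ are the old states of its neighbourhood, and $F(0)=0$. Place the input from cell $2$ onwards. For a suitable $S=2^{\mathrm{poly}}$, all nonzero cells always lie in $[-S,S]$. If the input is accepted, the configuration is zero from time $S$ on. Otherwise it is never zero.

Put
$$B=16Q^3,\qquad\delta_j=B^{-2^j},\qquad f(D)=(Q^2B^2+QB+1)F(D)\quad(0\le D<Q^3),$$
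and extend $f$ to an odd function. Choose $h$ of polynomial size with $2^h\ge2S+6$ and $\delta_h\max|f|\le\frac18$. For integers $|D|<Q^3$ define
$$I_D=\{x:|Bx-D|\le\tfrac18\},\qquad T(x)=Bx-D+\delta_hf(D)\quad(x\in I_D).$$
The map $T$ is odd, and $|T|\le\frac14$.

**Lemma 3:** One can compute in polynomial time a rational $x_0>0$ whose orbit $x_i=T(x_{i-1})$ is defined for all $i$, and such that the input is accepted if and only if $x_{4^h}=0$.

**Proof:** Put $L=2^h-1$. For $t\ge1$ and $|j|<L/2$, let $c_{j+(t-1)L}$ be the state of cell $j$ at time $t$. These vanish at nonpositive indices, and we set $c_i=0$ for all $i\le0$. The cells near the ends of each row are zero. Therefore, for $i\ge1$,
$$c_i=F(D_i),\qquad D_i=D_i^0+c_{i-L-1}+Qc_{i-L}+Q^2c_{i-L+1},$$
where $D_i^0$ encodes the neighbourhood of cell $i$ at time $0$. Only polynomially many $D_i^0$ are nonzero, all with polynomially bounded index.

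Let $D_j^{(i)}$ be the expression for $D_j$ in which only the $c_r$ with $r\le i$ are kept, and set
$$x_i=\sum_{j>i}B^{i-j}D_j^{(i)} .$$
All digits lie in $[0,Q^3)$, and $D_i^{(i-1)}=D_i$. So $x_{i-1}\in I_{D_i}$ and
$$x_i=Bx_{i-1}-D_i+c_i\big(Q^2B^{1-L}+QB^{-L}+B^{-L-1}\big)=T(x_{i-1}).$$
If the input is accepted, then $D_j=0$ for $j>(S+1)L$, so $x_{4^h}=0$. Conversely, if $x_{4^h}=0$, then all later $x_i$, $D_i$ and $c_i$ vanish, so the input is accepted. $\square$

### 5.2 A convex relaxation that loses nothing

On each interval $I_D$ the map
$$P(x)=\big(x,\ T(x),\ x^2-B^{-2}T(x)^2\big)$$
is affine. Let $R_0\subset\mathbb R^3$ be the convex hull of its values. Define recursively
$$R_{j+1}=\{(x,x'',\Delta+\delta_{j+1}\Delta'):\ (x,x',\Delta)\in R_j,\ (x',x'',\Delta')\in R_j\text{ for some }x'\}.\tag{5.1}$$

**Lemma 4:** The input is accepted if and only if $(x_0,0,x_0^2)\in R_{2h}$.

**Proof:** Write a point of $R_0$ as $(x,x',\Delta)=\mathbb E\,P(\mathbf x)$, where $\mathbf x$ takes finitely many values. With independent copies $\mathbf x_1,\mathbf x_2$,
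$$\Delta-x^2+B^{-2}x'^2=\frac1{2B^2}\,\mathbb E\Big[B^2(\mathbf x_1-\mathbf x_2)^2-\big(T(\mathbf x_1)-T(\mathbf x_2)\big)^2\Big].$$
The integrand is zero when $\mathbf x_1$ and $\mathbf x_2$ lie in the same interval. Otherwise it is at least $\frac9{16}-\frac14$. So $\Delta\ge x^2-B^{-2}x'^2$, with equality exactly when $(x,x',\Delta)=P(x)$.

A point of $R_{2h}$ comes from a chain $(\tilde x_{i-1},\tilde x_i,\Delta_i)\in R_0$ with $1\le i\le4^h$. Its third coordinate is $\sum_iB^{-2(i-1)}\Delta_i$. If $\tilde x_0=x_0$ and $\tilde x_{4^h}=0$, the inequalities telescope, and this sum is at least $x_0^2$. Equality holds exactly when the chain consists of the points $P(\tilde x_{i-1})$ along the orbit of $T$. Now apply Lemma 3. $\square$

### 5.3 Building the relation in four registers

Call a cell *centred* if each of its defining intervals is $\{0\}$ or contains $0$ in its interior. A *circuit* is an acyclic family of nodes with centred cells in $\mathbb R^4$, each node having at most one move. It computes compact convex sets: $K_v=C_v$ at a terminal node, and
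$$K_v=C_v\cap(K_{v'}+K_{v''})$$
at a node with move $(v;v',v'')$. A node may be used many times.

**Lemma 5:** One can build in polynomial time a circuit computing a set $K$ such that the input is accepted if and only if $\xi_0=(x_0,0,x_0^2,0)\in K$.

**Proof:** Every set named below lies in a cube of side $2^{\mathrm{poly}}$ known in advance. So "long" segments, and hyperplanes, can be replaced by centred cells of polynomial description. We identify $\mathbb R^3$ with $\{\xi^4=0\}$.

*Elementary operations.* A bounded number of nodes applies either of the following maps to a computed set.

- *Overwrite* $\xi^j$ by $\alpha\xi^i$, for $i\ne j$ and rational $\alpha\ge0$. Add a long segment along $e_j$, and intersect with $\{\xi^j=\alpha\xi^i\}$.
- *Transfer* $(\xi^i,\xi^j)\mapsto(0,\xi^j-\xi^i)$. Add a long segment along $e_i+e_j$, and intersect with $\{\xi^i=0\}$.

Whenever one register vanishes on a set, these operations let us permute the registers and multiply each by any rational number.

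*Arithmetic.* Call a number $a$ *available* if the circuit computes $\{(p,ap,0,0):|p|\le1\}$. Rational numbers of polynomial length are available. If $a$ is available, we can apply
$$E_{ij}(a):\ \xi\mapsto\xi+a\,\xi^ie_j\qquad(i,j\le3,\text{ possibly }i=j)$$
to any computed subset of $\mathbb R^3$. To do so, overwrite $\xi^4$ by $\xi^i$, add a long segment along $ae_j-e_4$, and intersect with $\{\xi^4=0\}$.

Starting from $\{pe_1:|p|\le1\}$, the maps $E_{12}(a)$ and $E_{12}(b)$ make $a+b$ available. The maps $E_{13}(a)$ and $E_{32}(b)$, followed by erasing register $3$, make $ab$ available. Negatives are obtained by a sign change. Each of these steps costs a bounded number of nodes. In particular, all $\delta_j$ with $j\le2h$ become available by repeated squaring.

*The set $R_0$.* Let $P_\iota=(\bar x_\iota,\bar x_\iota',\bar\Delta_\iota)$, for $1\le\iota\le J$, be the values of $P$ at the endpoints of the intervals $I_D$. The $\bar x_\iota$ are fixed rationals of modulus less than one. The other coordinates are fixed polynomials in $\delta_h$, hence available. Since $T$ is odd, the average of the $P_\iota$ has the form $(0,0,\Delta_0^*)$.

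Start from the cell $\{\lambda e_1:-1/J\le\lambda\le1\}$ and apply $E_{12}(\bar x'_\iota)$ and $E_{13}(\bar\Delta_\iota)$. Overwrite $\xi^4$ by $\xi^1$, and then $\xi^1$ by $(1+\bar x_\iota)\xi^4$. This gives the segment
$$\{\lambda(1+\bar x_\iota,\ \bar x'_\iota,\ \bar\Delta_\iota,\ 1):-1/J\le\lambda\le1\}.$$
Add these $J$ segments and intersect with $\{\xi^4=0\}$. The result is $\widetilde R_0=R_0-(0,0,\Delta_0^*)$.

*Doubling.* Put $\Delta^*_{j+1}=(1+\delta_{j+1})\Delta_j^*$ and $\widetilde R_j=R_j-(0,0,\Delta_j^*)$. The numbers $\Delta_j^*$ are bounded and available, and the sets $\widetilde R_j$ also satisfy (5.1). From $\widetilde R_j$, using $E_{33}(\delta_{j+1}-1)$ and elementary operations, compute
$$\{(x,0,\Delta,x'):(x,x',\Delta)\in\widetilde R_j\}\quad\text{and}\quad\{(0,x'',\delta_{j+1}\Delta',-x'):(x',x'',\Delta')\in\widetilde R_j\}.$$
Their sum, intersected with $\{\xi^4=0\}$, is $\widetilde R_{j+1}$.

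Finally let $K=E_{13}(\Delta_{2h}^*/x_0)\,\widetilde R_{2h}$. Then $\xi_0\in K$ if and only if $(x_0,0,x_0^2)\in R_{2h}$, and Lemma 4 applies. $\square$

### 5.4 End of the proof of Theorem 2

Let $v_*$ be a node computing $K$, whose cell is a symmetric cube containing $\xi_0$. Discard the nodes not reachable from $v_*$. By inserting nodes that add the set $\{0\}$, arrange the circuit in layers, with $v_*$ in layer $1$. All cells are centred, so there is a rational $\theta\in(0,1]$ of polynomial length with $-\theta C_v\subset C_v$ for every $v$.

Add a root of mass $\theta$ at $\xi_0$ and a root of mass $1$ at $-\theta\xi_0$. Each has a move to $v_*$ and a terminal node with cell $\{0\}$. Give these two moves the moments
$$(\theta,\ \theta\xi_0,\ 0)\qquad\text{and}\qquad(1,\ -\theta\xi_0,\ 0).$$
Give every other move the moments $(M_e,0,0)$, where the masses $M_e$ are determined by the balance equations. This list is admissible and computable in polynomial time.

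Suppose $\xi_0\in K$. Decompose $\xi_0$ recursively along the circuit. This gives an exact flow $\pi$ starting from a unit mass at $\xi_0$. Its image $\hat\pi$ under multiplication by $-\theta$ is an exact flow starting from $-\theta\xi_0$, and it stays in the cells. In $\theta\pi+\hat\pi$ the first moments cancel on every move of the circuit. So $\theta\pi+\hat\pi$ is an exact flow with the listed moments.

Conversely, in any flow, each $\mu_v$ in the circuit is carried by $K_v$. This follows by induction from the terminal nodes, testing $\mu_v\preceq\nu_v$ against the distance to the convex set $K_{v'}+K_{v''}$. The same test at the first root gives $\xi_0\in K$.

By Lemma 5, the Main Lemma and Proposition 1, $\mathrm{NA}_6$ is EXPTIME-hard. Further currencies can be added without quotes. By the time hierarchy theorem [HS], some language in EXPTIME cannot be decided in time $O(2^n)$. A polynomial-time reduction from it gives the stated lower bound. $\square$

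## 6 Conclusion

The quick exact tests available for one exchange rate do not extend to several. Any procedure that succeeds exactly on the arbitrage-free lists solves a PSPACE-complete problem for three currencies, and needs exponential time for six. This holds whatever model class or objective function it uses. The coupling of all maturities in Kay's method is thus a feature of the problem itself.

Two questions remain open. We do not know whether EXPTIME-hardness begins at four, five or six currencies. We also do not know what happens when the number of strikes per maturity is bounded, since our reductions let it grow with the number of maturities.

## Appendix A: Proof of Lemma 1

Let the first game have weights $w_1,\dots,w_n$, signs $\tau_i$ and partial sums $\sigma_i$. Introduce *pads* $u_*,u_0,\dots,u_n$ with weights
$$A_*=1000\Big(1+\sum_iw_i\Big),\qquad A_i=1000^{i+1}A_* .$$
Each pad contributes two choice rounds of its weight, called *writing* and *erasing*. The second game proceeds as follows.

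- Write $u_*$, then write $u_0$.
- For $i=1,\dots,n$: write $u_i$, erase $u_{i-1}$, and play round $i$ of the first game.
- Erase $u_n$, then erase $u_*$.

Set $\beta=0$ in all writing rounds and all original rounds. In an erasing round let $\beta$ be minus the weight, except in the round erasing $u_n$. There define $\beta$ by the identity in (1). This proves (1).

The weights grow so fast that a zero total forces the two signs of each pad to cancel, and hence $\sigma_n=0$. This proves (2).

For (3), choose by a fair coin between a winning strategy for the first game and its mirror image. Then $\mathbb E\tau_i=0$ for all $i$. Write each pad with a random sign, also denoted $u_*$ or $u_i$, and erase it with the opposite sign. Let $u_*$ and $u_0$ be independent fair signs. For $i\ge1$, draw $u_i$ with conditional mean
$$\theta_1u_*+\theta_2u_{i-1}+\theta_3\tau_i$$
given all earlier randomness. In a choice round $\tau_i$ is already determined at this point. In a chance round we take $\theta_3=0$. All signs then have mean zero.

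Put $\omega=u_*+\sigma_{i-1}/A_*$. The three rounds of stage $i$ have the required values of $\beta$ exactly when
$$\mathbb E[u_i(A_*\omega+A_{i-1}u_{i-1})]=\mathbb E[u_{i-1}(A_*\omega+A_iu_i)]=\mathbb E[\tau_i(A_*\omega+A_iu_i)]=0 .$$
Equivalently,
$$\mathbb E[u_i\omega]=\frac{A_{i-1}}{A_i}\mathbb E[u_{i-1}\omega],\qquad\mathbb E[u_iu_{i-1}]=-\frac{A_*}{A_i}\mathbb E[u_{i-1}\omega],\qquad\mathbb E[u_i\tau_i]=-\frac{A_*}{A_i}\mathbb E[\tau_i\omega].$$
In a chance round the third equation holds by independence, and we omit it. The right-hand sides have modulus at most $2/1000$.

This is a linear system for the $\theta_j$. Its matrix consists of the expected products of $(\omega,u_{i-1},\tau_i)$ with $(u_*,u_{i-1},\tau_i)$. Assume inductively that the conditional mean of $u_{i-1}$ has modulus at most $1/10$. Given the randomness preceding it, $u_{i-1}$ is independent of the play of the first game. Hence
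$$|\mathbb E[u_{i-1}u_*]|\le\tfrac1{10},\qquad|\mathbb E[u_{i-1}\tau_i]|\le\tfrac1{10}.$$
Also $\mathbb E[u_*\tau_i]=0$ and $|\omega-u_*|\le1/1000$. So the matrix differs from the identity by less than $\frac12$ in the maximum row sum norm. The system therefore has a solution with $\sum_j|\theta_j|\le12/1000$, which continues the induction.

The first two rounds and the last round plainly have the required $\beta$. The strategy wins, so
$$0=\mathbb Es_L^2=\sum_i\big(2a_i\mathbb E[\epsilon_is_{i-1}]+a_i^2\big).$$
By (1), this forces the required value in the one remaining round. $\square$

## Appendix B: Tractable Cases

**Corollary:** Fix a graph on the currencies, and allow quotes only on its edges. Deciding absence of arbitrage is in P if the graph is a forest, and PSPACE-hard otherwise.

**Proof:** For a single edge, normalize models to take values in a segment. Sweep each marginal onto the neighbouring points of the grid formed by all strikes and the two endpoints. This preserves prices and convex order, so the problem is a linear program of polynomial size.

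In a forest, calibrated models for the edges can be glued. Suppose $Z$ is calibrated so far, and attach a new currency $i$ to a currency $j$. Let $(Y^j,Y^i)$ be an independent model calibrated to that pair. Use $Z^lY^j/z_0^j$ for each old currency $l$, and $Z^jY^i/z_0^j$ for the new one. By independence, this is a martingale with all the required prices. Different components can be combined independently.

If the graph has a cycle, contract the cycle to a triangle. To contract an edge, give its two currencies equal spot values and quote the at-the-money call at the last date at price zero. This forces them to coincide at all dates. Now apply Theorem 1. $\square$

The next statement is a standard discretization, compare [GO]. It explains why hard instances need high precision.

**Proposition 2:** Fix $d$. In time polynomial in the input length and $1/\varepsilon$, one can distinguish arbitrage-free lists from lists that no model reproduces with errors at most $\varepsilon(1+K_q)|z_0|_1$.

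**Proof:** Normalize to the simplex, and put $\varepsilon'=\varepsilon/5$ with $\varepsilon\le1$. Given a calibrated model $Z$, let $Z'=(1-\varepsilon')Z+\varepsilon'(1,\dots,1)/d$. Round each increment of $Z'$, randomly and without bias, to the lattice of vectors with coordinate sum zero and mesh $\varepsilon'/(d^2N)$. The resulting martingale starts at $Z_0'$, stays in the simplex, and has price errors at most $3\varepsilon'(1+K_q)$.

The existence of such a lattice martingale is a linear program of polynomial size in the joint laws at consecutive dates. Conversely, given one, multiply coordinate $i$ by $z_0^i/Z_0'^i$. This restores the spot and changes each price by at most $2\varepsilon'(1+K_q)$. $\square$
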